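# A Sharp Exponent for Kernel Methods on Tree Compositions of Gaussian Random Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Composing low-dimensional functions along a tree is a standard way to model a hierarchical task. Favero's thesis reports preliminary evidence that wide convolutional networks in the kernel regime fail on such tasks when the constituents are Gaussian random functions. We determine when this failure occurs and how large it is.

We consider a regular tree with $d$ leaves, inputs uniform on the torus, and independent, stationary, isotropic constituents with finite mean squared gradient. At large depth the problem is governed by an explicit exponent $\theta\le1$, which depends only on that gradient, the branching factor and the number of channels. If $\theta\le0$, the target degenerates to a constant. If $\theta>0$, every kernel method needs $\exp(d^{\theta-o(1)})$ examples to explain, on average over the target, any fixed fraction of its variance. Ridge regression with the neural tangent kernel of a hierarchical ReLU network succeeds with $\exp(d^{\theta+o(1)})$ examples. For scalar constituents with covariance $e^{-|z|^2/2}$ on a binary tree, $\theta\approx0.67$.

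A nonlinear estimator, which is not computationally efficient, learns the same targets from polynomially many examples, and from $d^{1+o(1)}$ when the covariance is infinitely differentiable. At fixed depth and for Matérn constituents, we also find the optimal learning curve exponent of kernel methods. The kernel bounds rest on an exact description of the target's power spectrum as a branching cascade of frequencies.

**Keywords** Compositionality, curse of dimensionality, kernel methods, deep Gaussian processes, convolutional networks, branching processes.

## 1 Introduction

Deep networks are believed to owe much of their sample efficiency to the hierarchical structure of the tasks they solve. To test whether this structure must be exploited by learning features, one needs hierarchical tasks that can be learned, together with a measure of how far fixed features fall short on them.

Chapter 3 of Favero's thesis [Fav25], based on [CFW23], studies infinitely wide convolutional neural networks (CNNs). It shows that their kernels adapt to spatially localized targets, and argues that the output of a random, infinitely wide CNN is cursed by dimensionality. That target is a Gaussian process, for which kernel regression is Bayes-optimal. It therefore cannot separate kernels from other learners.

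The chapter closes by proposing a smaller family, following [Pog+17]:

$$f^*(x)=g\big(h_1(x_1),\,h_2(x_2)\big),$$

where the constituents are scalar functions. For Gaussian random constituents, it mentions preliminary results suggesting that a hierarchical CNN in the kernel regime does not learn such functions efficiently. No rate or proof is given.

We study this family on regular trees of any depth, with independent, stationary and isotropic constituents. Our contributions are as follows.

**Spectrum (Theorem 4.1).** The target is not Gaussian, but its covariance can be diagonalized exactly. The eigenvalues are the probabilities of the outcomes of a random cascade that sends frequencies from the root to the leaves.

**Sample complexity (Theorem 5.1).** Suppose that the constituents have a finite mean squared gradient. As the depth grows, either the target collapses to a constant, or the best kernel method needs $\exp(d^{\theta+o(1)})$ examples for an explicit $\theta\in(0,1]$. The lower bound holds even for kernels designed with knowledge of the tree and of the law of the target. The hierarchical ReLU kernel of [Fav25] attains it, so no other kernel improves the exponent.

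**Learning curves (Theorem 6.1).** For Matérn constituents of smoothness $\nu$ and fixed depth $L$, the best learning curve exponent of a kernel method is $\beta=2\nu\min(1,\nu)^{L-1}/d$.

**Separation (Theorem 7.1).** Under the assumptions of Theorem 5.1, an inefficient nonlinear estimator needs only polynomially many examples. The obstruction therefore lies in fixing the features.

## 2 Related work

**Limits of kernels.** Dimension arguments give strong lower bounds for kernel methods on families such as parities [AL19, DM20, KMS20]. Parities can be computed along a tree, so an exponential bound for the worst compositional target is known. Gaussian process regression is also polynomially suboptimal, in the worst case, for generalized additive models [GRS22]. Exponential gaps for the neural tangent kernel on particular compositional targets appear in [GC26]. These works choose targets to be hard, whereas we find the exact exponent for the random ensemble proposed in [Fav25]. Our reduction to an eigenvalue tail is the classical one of [MW81].

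**Learning compositional and random functions.** At fixed input dimension, deep networks and deep Gaussian process priors achieve dimension-free rates on compositional classes [Sch20, FS23]. Theorem 7.1 uses a covering argument of the same type while tracking the dependence on $d$. Random fully connected networks of constant depth can be learned to constant accuracy by polynomial regression [DSV23]. In our main result the depth grows with $d$.

**Deep Gaussian processes.** Long chains of Gaussian random functions can collapse to a constant [Dun+18]. For the Gaussian kernel, the sharp threshold is determined by a Lyapunov exponent [KM26]. The effect of graph degrees on collapse is studied in [Per+26]. On a tree, we find that collapse ends strictly below the Lyapunov threshold. That threshold reappears as the point where $\theta$ reaches $1$.

**Branching processes.** Kernels of infinitely wide networks can be represented by Galton–Watson processes [Dan+17, LT22]. Theorem 4.1 is an analogue for finitely many channels, where the particles at a node interact. The minimum over fractional moments that defines $\theta$ is familiar from random walks on trees [LP92] and from models of parasites in dividing cells [Ban08, AG16]. Our growth estimate follows the ideas of that literature, and is proved here in full.

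## 3 Notation and setup

Fix a branching factor $s\ge2$ and a number of channels $H\ge1$. The scalar binary case of [Fav25] is $s=2$, $H=1$. We use the complete $s$-ary tree of depth $L\ge1$, which has $d=s^L$ leaves. The children of a node $u$ are $u1,\dots,us$, and $|u|$ is its distance from the root.

Inputs $x$ are uniform on the torus $(\mathbb R/2\pi\mathbb Z)^d$. Each angle represents a normalized two-dimensional patch, as in [Fav25]. We write $\|\cdot\|$ for the $L^2$ norm under this measure.

Let $\mathcal C$ be a continuous, nonconstant, isotropic covariance function on $\mathbb R^{sH}$ with $\mathcal C(0)=1$. By Bochner's theorem, $\mathcal C(z)=\mathbb E\,e^{i\Omega\cdot z}$ for an isotropic random vector $\Omega$.

**Definition 3.1 (Random compositional target).** Each leaf $i$ computes
$$z_i(x)=a_i\cos x_i+b_i\sin x_i,\qquad a_i,b_i\sim\mathcal N(0,\mathrm{Id}_H).$$
Each internal node computes
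$$z_u=g_u(z_{u1},\dots,z_{us}),\qquad g_u:\mathbb R^{sH}\to\mathbb R^H.$$
Every coordinate of $g_u$ is a measurable centered Gaussian process with covariance $\mathcal C(z-z')$. All these vectors and processes are independent. The target $f^*$ is the first coordinate of the value at the root.

We have $\mathbb E\|f^*\|^2=1$. Two further quantities will be used:
$$V_L=\mathbb E\,\mathrm{Var}_x f^*(x),\qquad \chi=\mathbb E|\Omega|^2 .$$
The first is the error of the best constant predictor. The second is the mean squared gradient of one coordinate of a constituent.

A learner receives $P$ independent inputs with their noiseless labels. Its generalization error is $\mathcal E(P)=\mathbb E\|\hat f-f^*\|^2$, averaged over the sample and the target.

**Definition 3.2 (Kernel method).** A kernel method is a learner whose output lies in a subspace of $L^2$ of dimension at most $P$. The subspace may be random, but must be independent of $f^*$.

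This covers every predictor in the span of $\mathcal K(x^{(1)},\cdot),\dots,\mathcal K(x^{(P)},\cdot)$, for a kernel $\mathcal K$ chosen without the labels. The loss, regularization and stopping rule are arbitrary.

**The hierarchical ReLU kernel.** Consider the CNN of [Fav25] with $L+1$ hidden layers and filter sizes $(2,s,\dots,s)$. Its random feature kernel is the value at the root of the recursion
$$K_i=\kappa(\cos(x_i-y_i)),\qquad K_u=\kappa\Big(\frac1s\sum_{j=1}^sK_{uj}\Big),\qquad \kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
Let $\Theta$ be its neural tangent kernel (NTK). The recursion for $\Theta$ in [Fav25] shows that it is translation invariant, that $\Theta(x,x)=L+2$, and that $\Theta-K_{\rm root}$ is positive semidefinite. We use no other property of $\Theta$. *NTK ridge regression* means minimizing the mean squared training error plus $\lambda\|\cdot\|_\Theta^2$, with $\lambda=(L+2)/P$.

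The constants $c,C>0$ may change from line to line and depend on $s,H,\mathcal C$ and on fixed exponents. They do not depend on $L$, except in Theorem 6.1 and its proof.

## 4 The spectrum of a random compositional target

The spectrum is generated by the following **frequency cascade**. Every node carries an integer $N_u\ge0$, with $N_{\rm root}=1$.

1. An internal node $u$ adds up $N_u$ independent copies of $\Omega$. It splits the sum into $s$ blocks $\omega_{u1},\dots,\omega_{us}\in\mathbb R^H$.
2. Each child $v$ receives the *intensity* $I_v=|\omega_v|^2$ and draws $N_v\sim\mathrm{Poisson}(I_v)$.
3. Each leaf $i$ adds up $N_i$ independent uniform signs to obtain an integer $k_i$.

All draws use fresh randomness. The outcome is a random wavevector $\mathbf k=(k_1,\dots,k_d)\in\mathbb Z^d$, whose law we denote by $\mu$.

**Theorem 4.1 (Spectrum).** *For the target of Definition 3.1,*
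$$\mathbb E\,f^*(x)f^*(y)=\sum_{\mathbf k\in\mathbb Z^d}\mu(\mathbf k)\,e^{i\mathbf k\cdot(x-y)}.$$
*In particular, $V_L=\mathbb P(\mathbf k\neq0)$.*

Let $\mathcal B(P)=\min_{|A|\le P}\mathbb P(\mathbf k\notin A)$ be the power outside the $P$ strongest modes.

**Corollary 4.2.** *Every kernel method has $\mathcal E(P)\ge\mathcal B(P)$. Moreover, let $F$ be an event determined by the leaf counts $(N_i)$. If, on $F$, every value of $\mathbf k$ has conditional probability at most $\alpha$ given these counts, then*
$$\mathcal B(P)\ge\mathbb P(F)\,(1-P\alpha).\tag{1}$$

Both statements are proved in Appendix A.

Call a node *active* if $N_u\ge1$. An inactive node has no active descendants, and every active leaf adds at least one bit of uncertainty to $\mathbf k$. The problem is thus to count the active leaves.

## 5 Sample complexity of kernel methods

Assume that $\chi<\infty$. For $\xi\sim\mathcal N(0,\mathrm{Id}_H)$, set $W=\chi|\xi|^2/(sH)$, and define
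$$m(t)=s\,\mathbb E\,W^t=s\Big(\frac{2\chi}{sH}\Big)^{t}\frac{\Gamma(H/2+t)}{\Gamma(H/2)},\qquad \theta=\log_s\min_{0\le t\le1}m(t).\tag{2}$$

**Theorem 5.1 (Sharp exponent).** *Fix $s$, $H$ and $\mathcal C$ with $\chi<\infty$, and let $L\to\infty$. If $\theta\le0$, then $V_L\to0$. If $\theta>0$, then $V_L\to V_\infty>0$, and for every $\delta>0$:*

*i) every kernel method with $P\le\exp(d^{\theta-\delta})$ has $\mathcal E(P)\ge V_\infty-o(1)$;*

*ii) NTK ridge regression with $P\ge\exp(d^{\theta+\delta})$ has $\mathcal E(P)\to0$.*

The proof is in Appendices B and C. Its idea is that, when $N_u$ is large, a child has roughly $WN_u$ particles. The logarithm of the count therefore performs a random walk along each path, and the path is likely to die when the count becomes small. The minimum in (2) gives the growth rate of the number of surviving paths.

**Three regimes.** Let $\psi$ be the digamma function, and put
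$$\chi_1=\frac{sH}{2}e^{-\psi(H/2+1)},\qquad \chi_2=\frac{sH}{2}e^{-\psi(H/2)}.$$
The function $\ln m$ is strictly convex, with derivative $\ln(2\chi/sH)+\psi(H/2+t)$. This gives the following cases.

| Range | Minimizer in (2) | Exponent |
|---|---|---|
| $\chi\le\chi_1$ | $t=1$ | $\theta=\log_s\chi$ |
| $\chi_1<\chi<\chi_2$ | $\psi(H/2+t)=\ln(sH/2\chi)$ | $\theta<\min(1,\log_s\chi)$ |
| $\chi\ge\chi_2$ | $t=0$ | $\theta=1$ |

In the first regime, the mean squared gradient of the target, $\mathbb E|\mathbf k|^2=\chi^L$, gives the right exponent. In the second it overestimates the difficulty. The third is the regime where the Lyapunov exponent $\mathbb E\ln W$ is nonnegative.

Since $\psi(y)<\ln y$, we have $\chi_1>1$ whenever $(s,H)\ne(2,1)$. In those cases $\theta>0$ exactly when $\chi>1$. In the scalar binary case, $\chi_1\approx0.964$ and $\chi_2\approx7.12$, and $\theta$ changes sign at $\chi\approx1.0007$. The covariance $e^{-|z|^2/2}$ then has $\chi=2$ and $\theta\approx0.67$, although the mean squared gradient alone would suggest the exponent $1$.

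**Scope of the lower bound.** The failure in part *i)* is not caused by rare targets. After adding the constants to the learner's subspace $U$, the explained variance $\mathrm{Var}_xf^*-\mathrm{dist}(f^*,U)^2$ is nonnegative and its mean tends to zero. It therefore tends to zero in probability. The bound also survives choosing among $\exp(d^{\theta-\delta})$ predetermined kernels after seeing the labels, since one can take the sum of their subspaces.

When the target collapses, one can still try to learn its fluctuations on their own scale $V_L$. For weak constituents, a kernel does so with polynomially many examples.

**Proposition 5.2 (Weak constituents).** *Suppose that $\chi<\min(1,\chi_1)$ and that $\Omega$ has a finite moment of some order greater than $2$. Then $c\chi^L\le V_L\le\chi^L$. For every $\varepsilon\in(0,1)$, NTK ridge regression achieves $\mathcal E(P)\le\varepsilon V_L$ whenever $P\ge d^{C/\varepsilon}$.*

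The proof is in Appendix D. For $(s,H)\neq(2,1)$, and under this moment condition, the sample complexity of kernels at fixed relative error thus changes from polynomial to stretched exponential as $\chi$ crosses $1$.

## 6 Asymptotic learning curves

We now keep the tree fixed and let $P\to\infty$, which is the regime studied in [Fav25]. Matérn covariances of smoothness $\nu>0$ satisfy
$$cR^{-2\nu}\le\mathbb P(|\Omega|\ge R)\le CR^{-2\nu}\qquad\text{for }R\ge1.\tag{3}$$
Here $\chi$ may be infinite.

**Theorem 6.1 (Learning curve exponent).** *Assume (3), fix $L$, and set*
$$\beta=\frac{2\nu\,\min(1,\nu)^{L-1}}{d}.$$
*For all large $P$, every kernel method has $\mathcal E(P)\ge cP^{-\beta}$. Some kernel method has $\mathcal E(P)\le P^{-\beta+o(1)}$.*

The proof is in Appendix E. For $\nu\ge1$, the exponent $2\nu/d$ is that of an unstructured Matérn field in $d$ variables. In this limit the compositional structure does not improve the exponent of any kernel.

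## 7 Beyond the kernel regime

The next result shows that the targets of Theorem 5.1 are statistically easy.

**Theorem 7.1 (Nonlinear learning).** *Let $q\ge1$ be an integer with $\mathbb E|\Omega|^{2q}<\infty$, and put $\bar\chi=\max(1,\chi)$. For every $\eta\in(0,1/3)$, there is an estimator, which knows the tree, such that*
$$\mathcal E(P)\le CL^2\bar\chi^L\eta^2+\frac{C\,d\,\eta^{-sH/q}\,\ln^{C}(1/\eta)}{P}.\tag{4}$$
*Consequently, with suitable choices of $\eta$:*

*i) as $L\to\infty$, the error tends to zero once $P\ge d^{\,1+\frac{sH}{2q}\log_s\bar\chi+\delta}$, for any fixed $\delta>0$;*

*ii) at fixed $L$, the error is at most $P^{-2q/(2q+sH)+o(1)}$.*

The estimator, given in Appendix F, minimizes the training error over a finite class of compositions by exhaustive search.

If $\mathcal C$ is infinitely differentiable, then $q$ is arbitrary and $d^{1+o(1)}$ examples suffice. For the scalar binary example above, the comparison is between $d^{1+o(1)}$ examples and $\exp(d^{\theta+o(1)})$ with $\theta\approx0.67$.

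## 8 Conclusions

For independent, stationary, isotropic constituents with finite mean squared gradient, the failure of kernels anticipated in [Fav25] occurs whenever the target keeps a nonvanishing variance at large depth. Its exponent depends on the covariance only through $\chi$. The hierarchical ReLU kernel already attains this exponent, while a nonlinear estimator needs only polynomially many examples.

Three questions remain open here. We do not show that gradient descent achieves the polynomial bound. We do not treat targets with weight sharing, since the cascade requires independent constituents. Finally, Proposition 5.2 leaves out the relative error at the collapse threshold and, in the scalar binary case, in the narrow window between $\chi_1$ and that threshold.

## Appendix A: Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** Fix $x,y$ and let $\Delta_u=z_u(x)-z_u(y)$. We claim that, for every non-root node $u$ and every $\omega\in\mathbb R^H$,
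$$\mathbb E\,e^{i\omega\cdot\Delta_u}=\mathbb E\exp\Big(i\sum_{j\text{ leaf below }u}k_j(x_j-y_j)\Big),\tag{5}$$
where the cascade on the right starts from $\omega_u=\omega$. Let $N\sim\mathrm{Poisson}(|\omega|^2)$.

At a leaf $j$, the vector $\Delta_j$ is centered Gaussian with covariance $2(1-\cos(x_j-y_j))\mathrm{Id}_H$. Hence
$$\mathbb E\,e^{i\omega\cdot\Delta_j}=e^{-|\omega|^2(1-\cos(x_j-y_j))}=\mathbb E\cos^N(x_j-y_j)=\mathbb E\,e^{ik_j(x_j-y_j)}.$$

At an internal node, write $\boldsymbol\Delta=(\Delta_{u1},\dots,\Delta_{us})$. Given the functions below $u$, the vector $\Delta_u$ is centered Gaussian with covariance $2(1-\mathcal C(\boldsymbol\Delta))\mathrm{Id}_H$. Hence
$$\mathbb E\,e^{i\omega\cdot\Delta_u}=\mathbb E\,e^{-|\omega|^2(1-\mathcal C(\boldsymbol\Delta))}=\mathbb E\,\mathcal C(\boldsymbol\Delta)^N=\mathbb E\,e^{i(\Omega_1+\dots+\Omega_N)\cdot\boldsymbol\Delta}.$$
The blocks of $\boldsymbol\Delta$ are independent. Given $\Omega_1+\dots+\Omega_N$, the last expectation therefore factors over the children, and (5) follows by induction.

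At the root, $\mathbb Ef^*(x)f^*(y)=\mathbb E\,\mathcal C(\boldsymbol\Delta)$. This is the same calculation with $N=1$. ∎

**Proof of Corollary 4.2.** The covariance operator $T$ of $f^*$ has eigenvalues $\mu(\mathbf k)$ and trace $1$. Condition on the learner's subspace, and let $\Pi$ be the orthogonal projection onto it. The error is at least $1-\mathrm{Tr}(\Pi T)$. By Ky Fan's principle, $\mathrm{Tr}(\Pi T)$ is at most the sum of the $P$ largest eigenvalues. This proves $\mathcal E(P)\ge\mathcal B(P)$.

For (1), any set $A$ with $|A|\le P$ satisfies $\mathbb P(\mathbf k\in A,\,F)\le P\alpha\,\mathbb P(F)$. ∎

**Elementary facts.** A sum of $N\ge1$ independent uniform signs has no atom larger than $\min(1/2,N^{-1/2})$.

Because $sH\ge2$, the covariance satisfies
$$\mathcal C(z)\ge-\tfrac12,\qquad 1-\mathcal C(z)\ge c\,\mathbb E\min(1,|\Omega|^2|z|^2).\tag{6}$$
The first inequality is positive semidefiniteness on an equilateral triangle of side $|z|$. For the second, condition on $|\Omega|$. The characteristic function of the uniform law on the unit sphere of $\mathbb R^{sH}$ has a nondegenerate maximum at $0$, is below $1$ elsewhere, and vanishes at infinity.

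If $\chi<\infty$, isotropy gives $\mathrm{Cov}(\Omega)=\frac{\chi}{sH}\mathrm{Id}$. Therefore
$$1-\mathcal C(z)\le\frac{\chi|z|^2}{2sH},\tag{7}$$
and the ratio of the two sides tends to $1$ as $z\to0$.

## Appendix B: Growth of the cascade

Throughout this appendix $\chi<\infty$. Run steps 1 and 2 of the cascade on the infinite tree, which couples all depths $L$. Let $M_j$ be the number of active nodes in generation $j$, and let $\mathcal S$ be the event that $M_j\ge1$ for all $j$. Write $m_*=s^\theta$, and set $\mathcal C_1(z)=\mathcal C(z,0,\dots,0)$ for $z\in\mathbb R^H$.

**Lemma B.1 (Fractional moments).** *For $0<t\le1$ and every non-root node $u$,*
$$\mathbb E\Big[\sum_{j=1}^sI_{uj}^t\,\Big|\,I_u\Big]\le m(t)\,I_u^t,$$
*with equality for $t=1$. Consequently, $\mathbb E\sum_i|k_i|^{2t}\le C\,m(t)^L$ and $\mathbb E|\mathbf k|^2=\chi^L$.*

*Proof.* Given $I_u=I$, the vector $\omega_{uj}$ has characteristic function $e^{-I(1-\mathcal C_1(z))}$. By (7), this is at least the characteristic function of $G=\sqrt{I\chi/(sH)}\,\xi$. For $0<t<1$,
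$$|\omega|^{2t}=C_{H,t}\int_{\mathbb R^H}\frac{1-\cos(\omega\cdot z)}{|z|^{H+2t}}\,dz,\qquad C_{H,t}>0.$$
It follows that $\mathbb E|\omega_{uj}|^{2t}\le\mathbb E|G|^{2t}=I^t\,\mathbb EW^t$. For $t=1$, both sides equal $I\chi/s$.

In the first generation, $\sum_jI_j=|\Omega|^2$ has mean $\chi$. At a leaf, $\mathbb E[k_i^2\mid I_i]=I_i$, so Jensen's inequality gives $\mathbb E[|k_i|^{2t}\mid I_i]\le I_i^t$. Iterating proves the last two claims. ∎

**Lemma B.2 (Mean growth).** *For every $0<\rho<m_*$ there is an $n\ge1$ with the following property. For every $N\ge1$, a node with count $N$ has on average at least $\rho^n$ active descendants $n$ generations below it.*

*Proof.* **Step 1: a dual chain.** Let $N'$ be the count of a given child of a node with count $N$. For $D\in[0,3/2]$,
$$\mathbb E(1-D)^{N'}=\mathbb E\,e^{-D|\omega|^2}=\mathbb E\,e^{i\sqrt{2D}\,\xi\cdot\omega}=\mathbb E\,\mathcal C_1(\sqrt{2D}\,\xi)^N .$$
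Take independent standard Gaussian vectors $\xi_j$ and define
$$D_0=1,\qquad D_j=1-\mathcal C_1\big(\sqrt{2D_{j-1}}\,\xi_j\big).$$
By (6), $D_j\in[0,3/2]$. With the convention $0^0=1$, iterating the identity shows that a given descendant $n$ generations below is inactive with probability $\mathbb E(1-D_n)^N$.

For $D\in[0,3/2]$ and $N\ge1$, we have $1-(1-D)^N\ge1-|1-D|\ge D/3$. The mean number of active descendants is therefore at least $s^n\,\mathbb ED_n/3$.

**Step 2: comparison with a random walk.** Fix $\gamma\in(\rho/m_*,1)$. By (6) and the asymptotic equality in (7), there is $b\in(0,1]$ such that
$$1-\mathcal C_1(z)\ge\min\Big(b,\ \gamma\,\frac{\chi|z|^2}{2sH}\Big)\quad\text{for all }z.$$
Put $W_j=\chi|\xi_j|^2/(sH)$. Then $D_j\ge\min(b,\gamma W_jD_{j-1})$. Unrolling this inequality gives
$$D_n\ge b\,\gamma^n\exp\Big(\min_{0\le j\le n}S_j\Big),\qquad S_j=\sum_{i=n-j+1}^n\ln W_i .$$

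At least one cyclic shift of the $n$ increments satisfies $S_j\ge jS_n/n$ for all $j$. To find it, start just after a minimum of $S_j-jS_n/n$. For that shift, $\min_jS_j\ge\min(0,S_n)$. All shifts have the same law, so
$$\mathbb ED_n\ge\frac{b\gamma^n}{n}\,\mathbb E\min(1,e^{S_n}).$$

**Step 3: change of measure.** Let $t$ minimize $m$ on $[0,1]$, and tilt the law of each $W_i$ by the density $W^t/\mathbb EW^t$. Then
$$\mathbb E\min(1,e^{S_n})=(m_*/s)^n\,\tilde{\mathbb E}\exp\min\big(-tS_n,\,(1-t)S_n\big).$$
Under the tilted law, $S_n/n$ converges in $L^1$ to $a=m'(t)/m(t)$. We have $a=0$ if $0<t<1$, $a\ge0$ if $t=0$, and $a\le0$ if $t=1$. In every case $\min(-ta,(1-t)a)=0$. By Jensen's inequality, the tilted expectation is at least $e^{-o(n)}$.

The mean number of active descendants is thus at least $(\gamma m_*)^ne^{-o(n)}$, uniformly in $N$. This exceeds $\rho^n$ for large $n$. ∎

**Lemma B.3 (Survival and growth).** *If $m_*\le1$, then $\mathbb P(\mathcal S)=0$. If $m_*>1$, then $\mathbb P(\mathcal S)>0$ and $\liminf_jM_j^{1/j}\ge m_*$ almost surely on $\mathcal S$.*

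*Proof.* Suppose first that $m_*\le1$. The minimizer $t$ is positive, because $m(0)=s\ge2$. By Lemma B.1, $X_j=\sum_{|u|=j}I_u^t$ is a nonnegative supermartingale for $j\ge1$, so $X=\sup_jX_j$ is almost surely finite.

Condition on the cascade up to the intensities of generation $j$. The probability that this generation has no active node is
$$\exp\Big(-\sum_{|u|=j}I_u\Big)\ge\exp\big(-X_j^{1/t}\big)\ge\exp\big(-X^{1/t}\big).$$
Along almost every trajectory, the conditional probability of extinction therefore stays bounded away from zero. Lévy's zero–one law gives $\mathbb P(\mathcal S)=0$.

Now suppose that $m_*>1$. Fix $\rho\in(1,m_*)$ and take $n$ from Lemma B.2. Start from any active node. Retain each of its active descendants $n$ generations below independently, with a probability chosen so that the mean number retained, given the node's count, is exactly $\rho^n$. Repeat from every retained node, and let $Y_j$ be the number retained in round $j$.

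Given the past, the retained nodes have independent numbers of offspring, each with mean $\rho^n$ and bounded by $s^n$. Thus $Y_j/\rho^{nj}$ is a martingale of mean $1$, with second moments at most
$$A=1+s^{2n}\sum_{j\ge0}\rho^{-nj}.$$
It converges in $L^2$. By Cauchy–Schwarz, its limit is positive with probability at least $1/A$, whatever the starting count. In particular, $\mathbb P(\mathcal S)>0$.

For $0\le r<n$, let $F_r=\{\liminf_jM_{r+nj}/\rho^{nj}>0\}$. Whenever generation $r+nj$ contains an active node, the conditional probability of $F_r$ given the cascade up to that generation is at least $1/A$. By Lévy's zero–one law, every $F_r$ holds almost surely on $\mathcal S$. Letting $\rho\uparrow m_*$ along a sequence completes the proof. ∎

## Appendix C: Proof of Theorem 5.1

### C.1 Variance and lower bound

We have $V_L\le\mathbb P(M_L\ge1)\to\mathbb P(\mathcal S)$. By Lemma B.3, this proves the claim for $\theta\le0$.

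Let $\theta>0$, and assume without loss of generality that $\delta<\theta$. Put $F=\{M_L\ge d^{\theta-\delta/2}\}$. Since $d^\theta=m_*^L$, Lemma B.3 gives $\mathbb P(F)\to\mathbb P(\mathcal S)>0$.

Given the leaf counts, the $k_i$ are independent, and each active leaf has atoms of size at most $1/2$. Apply (1) with $\alpha=2^{-d^{\theta-\delta/2}}$. This gives
$$\mathcal B(P)\ge\mathbb P(\mathcal S)-o(1)\qquad\text{uniformly in }P\le\exp(d^{\theta-\delta}).$$
Since $V_L\ge\mathcal B(1)$, we obtain $V_L\to V_\infty=\mathbb P(\mathcal S)$. Part *i)* follows from Corollary 4.2.

### C.2 Upper bound

Let $\Lambda(\mathbf k)$ be the Fourier coefficients of $\Theta$.

**Lemma C.1.** *We have $\Lambda(0)\ge1/\pi$. For $\mathbf k\neq0$,*
$$\ln\frac1{\Lambda(\mathbf k)}\le C\sum_{i:\,k_i\ne0}\big(L+\ln|k_i|\big).$$

*Proof.* It suffices to treat $K_{\rm root}$, because $\Theta-K_{\rm root}$ has nonnegative Fourier coefficients.

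Write $\kappa(t)=\sum_n\kappa_nt^n$. We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. Hence all $\kappa_n$ are nonnegative, and the even ones are positive. Every $K_u$ therefore has nonnegative Fourier coefficients, with constant coefficient at least $1/\pi$.

At a leaf, direct integration shows that $K_i$ has coefficient $1/4$ at $\pm1$, and $4/(\pi^2(k^2-1)^2)$ at every even $k$. Write $k=k+0$ if $k$ is even, and $k=(k-1)+1$ if it is odd. It follows that $K_i^2$ has coefficient at least $c|k|^{-4}$ at every $k\neq0$.

At an internal node $u$, let $J$ be the set of children on whose subtree $\mathbf k$ is nonzero. Coefficient by coefficient,
$$K_u\ge\kappa_{2|J|}\,s^{-2|J|}\prod_{v\in J}K_v^2,\qquad K_u^2\ge K_u/\pi.$$
The factors depend on disjoint variables, so their coefficients multiply. Each internal node with $J\ne\emptyset$ thus costs a constant factor. There are at most $L\cdot\#\{i:k_i\neq0\}$ such nodes. ∎

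We use the noiseless case of [MR22, Theorem 1], in its Hilbert space form. If a kernel satisfies $\Theta(x,x)\le R^2$ and $f$ belongs to its reproducing kernel Hilbert space, ridge regression on $P$ independent examples satisfies
$$\mathbb E\|\hat f-f\|^2\le\Big(1+\frac{R^2}{\lambda P}\Big)^2\inf_h\big\{\|h-f\|^2+\lambda\|h\|_\Theta^2\big\}.\tag{8}$$

In our setting, (8) extends to all $f\in L^2$. The Hilbert space is dense, because every $\Lambda(\mathbf k)$ is positive. The estimator is linear in $f$, and comparison with the zero predictor gives $\mathbb E\|\hat f\|^2\le(R^2/\lambda)\|f\|^2$. The infimum equals $\sum_{\mathbf k}|f_{\mathbf k}|^2\lambda/(\lambda+\Lambda(\mathbf k))$. Both sides of (8) are therefore continuous in $f$.

Take $R^2=L+2=\lambda P$ and average over $f^*$. By Theorem 4.1,
$$\mathcal E(P)\le4\,\mathbb E\min\Big(1,\frac{\lambda}{\Lambda(\mathbf k)}\Big)\le4\pi\lambda+4\sqrt\lambda+4\,\mathbb P\big(\mathbf k\ne0,\ \Lambda(\mathbf k)<\sqrt\lambda\big).$$

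Fix $t\in(0,1]$. For $\mathbf k\ne0$, Lemma C.1 gives $\ln(1/\Lambda(\mathbf k))\le CL\sum_i|k_i|^{2t}$. If $P\ge(L+2)^2$, then $\lambda\le P^{-1/2}$. Markov's inequality and Lemma B.1 now yield
$$\mathcal E(P)\le CP^{-1/4}+\frac{C\,L\,m(t)^L}{\ln P}.\tag{9}$$
Since $m$ is continuous on $[0,1]$, we can choose $t\in(0,1]$ with $m(t)\le s^{\theta+\delta/2}$. The right side of (9) then tends to zero when $\ln P\ge d^{\theta+\delta}$. This proves part *ii)*. ∎

## Appendix D: Proof of Proposition 5.2

Let $Z=|\mathbf k|^2$. Then $V_L=\mathbb P(Z\ge1)\le\mathbb EZ=\chi^L$.

For the lower bound we use two classical inequalities.

- Let $Y$ be a sum of $\mathrm{Poisson}(I)$ independent copies of a centered vector with a finite moment of order $2r\ge2$. Rosenthal's inequality [Ros70] gives
$$\mathbb E|Y|^{2r}\le C(I^r+I).\tag{10}$$
- For martingale differences $\zeta_j$ and $1\le r\le2$, we have $\mathbb E|\sum_j\zeta_j|^r\le2\sum_j\mathbb E|\zeta_j|^r$ [BE65].

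The condition $\chi<\chi_1$ means that $m'(1)<0$. Choose $r\in(1,2]$ such that $m(r)<m(1)=\chi$ and $\Omega$ has a finite moment of order greater than $2r$.

As $I_u\to\infty$, the central limit theorem shows that $I_{uj}/I_u$ converges in law to $W$. Inequality (10) at a slightly larger exponent gives convergence of the $r$-th moments. For bounded $I_u$ we use (10) directly. Hence, for some $b<\chi$,
$$\mathbb E\Big[\sum_jI_{uj}^r\,\Big|\,I_u\Big]\le b\,I_u^r+C\,I_u.$$
Since $\mathbb E\sum_{|u|=j}I_u=\chi^j$, induction gives $\mathbb E\sum_{|u|=j}I_u^r\le C\chi^j$.

Now decompose
$$Z=\chi^{L-1}\sum_{|u|=1}I_u+\sum_{j=1}^{L-1}\chi^{L-j-1}\sum_{|u|=j}\Big(\sum_{l=1}^sI_{ul}-\chi I_u\Big)+\sum_{|u|=L}\big(k_u^2-I_u\big).$$
In breadth-first order, the terms in parentheses are martingale differences. By (10), the term at $u$ has $r$-th absolute moment at most $C\,\mathbb E(I_u^r+I_u)$. Because $\chi<1$,
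$$\mathbb EZ^r\le C\sum_{j=1}^L\chi^{r(L-j)}\chi^j\le C\chi^L.$$
Hölder's inequality gives $\chi^L=\mathbb EZ\le(\mathbb EZ^r)^{1/r}V_L^{1-1/r}$, so $V_L\ge c\chi^L$.

Finally, (9) with $t=1$ gives
$$\mathcal E(P)/V_L\le C\chi^{-L}P^{-1/4}+CL/\ln P.$$
This is at most $\varepsilon$ when $\ln P\ge C'L/\varepsilon$ for a large enough constant $C'$. ∎

## Appendix E: Proof of Theorem 6.1

Put $a=\min(1,\nu)$ and $\nu_L=\nu a^{L-1}$, so that $\beta=2\nu_L/d$.

**Lower bound.** By (3) and (6), $1-\mathcal C(z)\ge c|z|^{2a}$ for $|z|\le1$. Fix $c_0\in(0,1]$ such that $\mathcal C\ge0$ on the ball of radius $c_0$.

Let $Y$ be a sum of $N\ge1$ independent copies of $\Omega$, and take $|z|=c_0N^{-1/(2a)}$. Then $\mathbb E\cos(Y\cdot z)=\mathcal C(z)^N\le1-c_1$, where $c_1>0$ does not depend on $N$. Since $1-\cos y\le\min(2,y^2/2)$,
$$\mathbb P\big(|Y||z|\ge\sqrt{c_1}\big)\ge c_1/4.$$

By isotropy, with conditional probability at least $1/2$, every block of $Y$ has norm at least $c|Y|$. A Poisson variable of mean at least $8$ exceeds half its mean with probability at least $1/2$. Hence, if a node has a large enough count $N$, all its children have counts at least $cN^{1/a}$ with probability at least $c$.

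At the root, $|\Omega|^2\ge R$ has probability at least $cR^{-\nu}$. For large $R$, the same two observations show that all counts in generation $1$ are then at least $cR$, with constant conditional probability. Apply the previous paragraph to the finitely many remaining internal nodes. All leaf counts are at least $cR^{a^{1-L}}$ with probability at least $cR^{-\nu}$. Equivalently,
$$\mathbb P(N_i\ge n\text{ for all leaves }i)\ge c\,n^{-\nu_L}\qquad\text{for large }n.$$
On this event, the conditional atoms of $\mathbf k$ are at most $n^{-d/2}$. Taking $n=(2P)^{2/d}$ in (1) gives $\mathcal B(P)\ge cP^{-\beta}$.

**Upper bound.** We first show that $\mathbb E|k_i|^{2t}<\infty$ for every $0<t<\nu_L$.

If $\nu>1$, it is enough to treat $1\le t<\nu$. Then $\mathbb E|\Omega|^{2t}<\infty$, and (10) propagates this moment down the tree.

If $\nu\le1$, fix $0<b<\nu$. Inserting independent random signs and using concavity gives
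$$\mathbb E\Big|\sum_{j\le N}\Omega_j\Big|^{2b}\le\mathbb E\Big(\sum_{j\le N}|\Omega_j|^2\Big)^b\le N\,\mathbb E|\Omega|^{2b}.$$
By Jensen's inequality, $\mathbb E[I_{uj}^{b\tau}\mid I_u]\le CI_u^\tau$ for $0<\tau\le1$. Intensities in generation $j$ therefore have a finite moment of order $b^j$, and $\mathbb E|k_i|^{2b^L}<\infty$. Letting $b\uparrow\nu$ proves the claim.

It follows that the power outside the box $\{|\mathbf k|_\infty\le R\}$ is at most $CR^{-2t}$.

We apply [CM17, Theorem 2.1] to the space $U$ of trigonometric polynomials with frequencies in this box. For this space it states the following. For every $r>0$, if $\dim U\le c_rP/\ln P$, then least squares on $U$ has expected error at most
$$C\,\mathrm{dist}(f,U)^2+2\|f\|^2P^{-r}.$$
Here the estimator is set to zero when the empirical Gram matrix is farther than $1/2$ from the identity in operator norm.

This estimator is a kernel method in the sense of Definition 3.2. Choose $r>\beta$ and $R$ of order $(P/\ln P)^{1/d}$, and let $t\uparrow\nu_L$. ∎

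## Appendix F: Proof of Theorem 7.1

**A finite class.** Let $B=C_0\sqrt{\ln(1/\eta)}$, with $C_0$ a large constant. Let $Q$ clip a real number to $[-B,B]$ and round it toward zero to a multiple of $\eta$. Every centered Gaussian variable $G$ used below has bounded variance, so $\mathbb E|QG-G|^2\le C\eta^2$. The same bound holds for clipping alone.

Partition $[-B,B]^{sH}$ into at most $(CB\eta^{-1/q})^{sH}$ cubes of side at most $\eta^{1/q}$. On each cube, expand every coordinate of $g_u$ to degree $q-1$ at the center $z_0$, using mean-square derivatives. By the spectral representation, the remainder at $z$ has variance
$$\mathbb E\Big|e^{i\Omega\cdot(z-z_0)}-\sum_{j<q}\frac{(i\Omega\cdot(z-z_0))^j}{j!}\Big|^2\le\mathbb E|\Omega|^{2q}\,|z-z_0|^{2q}\le C\eta^2.$$

Apply $Q$ to the Taylor coefficients, and clip the output to $[-B,B]^H$. The resulting function $\tilde g_u$ satisfies $\mathbb E|\tilde g_u(z)-g_u(z)|^2\le C\eta^2$ at every fixed $z\in[-B,B]^{sH}$. At the leaves, apply $Q$ to $a_i$ and $b_i$ and clip the output.

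Composing these functions gives values $\tilde z_u$ and a function $\tilde f$. It belongs to a deterministic finite class $\mathcal F$ of functions bounded by $B$, with
$$\ln|\mathcal F|\le Cd\,(B\eta^{-1/q})^{sH}\ln(B/\eta).$$

**Approximation error.** The pair $(g_u,\tilde g_u)$ is independent of the exact and approximate values at the children of $u$. By (7),
$$\mathbb E|g_u(z)-g_u(z')|^2\le(\chi/s)\,|z-z'|^2.$$
Let $\epsilon_r^2=\mathbb E|\tilde z_u-z_u|^2$ for a node at height $r$ above the leaves, averaged also over $x$. Minkowski's inequality gives $\epsilon_0\le C\eta$ and $\epsilon_{r+1}\le C\eta+\sqrt\chi\,\epsilon_r$. Hence
$$\mathbb E\|\tilde f-f^*\|^2\le CL^2\bar\chi^L\eta^2.$$

**Estimation error.** Let $f^B$ be $f^*$ clipped to $[-B,B]$. Write $\mathcal R(h)=\|h-f^B\|^2$, and let $\hat{\mathcal R}$ be its empirical version. The estimator $\hat f$ minimizes $\hat{\mathcal R}$ over $\mathcal F$.

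Condition on all the constituents. Each loss lies in $[0,4B^2]$, and $e^{-y}\le1-y/2$ on $[0,1]$. Therefore, for every $h\in\mathcal F$,
$$\mathbb E\exp\Big(\frac{P}{4B^2}\big(\tfrac12\mathcal R(h)-\hat{\mathcal R}(h)\big)\Big)\le1.$$
Sum over $\mathcal F$, apply Jensen's inequality, and use $\hat{\mathcal R}(\hat f)\le\hat{\mathcal R}(\tilde f)$. This gives
$$\mathbb E\,\mathcal R(\hat f)\le2\mathcal R(\tilde f)+\frac{8B^2\ln|\mathcal F|}{P}.$$

Since $|\tilde f|\le B$, we have $\mathcal R(\tilde f)\le\|\tilde f-f^*\|^2$. Since $f^*(x)$ is standard Gaussian, $\mathbb E\|f^B-f^*\|^2\le C\eta^2$. Averaging over the constituents proves (4).

Part *i)* follows with $\eta=L^{-2}\bar\chi^{-L/2}$, and part *ii)* with $\eta=P^{-q/(2q+sH)}$. ∎
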